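# Stability of Convolutional Filters and Neural Networks with Matrix Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequencies of a non commutative signal model are tuples of matrices of some size at most $r$. We prove that a filter whose frequency response is Lipschitz on $r\times r$ matrices is Lipschitz on all such models. This holds in every Schatten norm with $1<q<\infty$, and from the trace norm to the weak trace norm, with constants independent of the dimension of the signal space. The theorems of Potapov and Sukochev and of Caspers, Potapov, Sukochev and Zanin thus extend to non commuting matrices. In the operator norm, earlier bounds are linear in the ratio $\delta$ between the Frobenius and operator norms of the perturbation. We replace $\delta$ by $\min\{r\log(e\delta),\sqrt r\log^{7/2}(e\delta)\}$. The logarithm is optimal for each $r$, and the power $\sqrt r$ is optimal. The bounds carry over to algebraic neural networks.

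## I. Introduction

Convolutional architectures process a signal with functions of a few shift operators that describe its domain. The shifts are seldom known exactly, so one needs to know how much a filter changes when they are deformed. This question has been studied for Euclidean convolutions [3], graph convolutions [4], and general commutative signal models [5].

Parada-Mayorga, Butler and Ribeiro [1] raised it for shifts that do not commute. In that setting frequencies are matrices, whose size $r$ can be far smaller than the dimension $N$ of the signal space. They proposed that the behavior of a filter on $r\times r$ matrices controls its stability. Their bound is of first order and is proportional to the ratio $\delta$ between the Frobenius and operator norms of the perturbation. For a perturbation spread over the whole domain, $\delta$ is of order $\sqrt N$. This leaves open whether small matrices control stability uniformly in $N$.

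For $r=1$ the answer is a central result of perturbation theory. Potapov and Sukochev [6] proved that Lipschitz functions are Lipschitz in the Schatten norms with $1<q<\infty$. Commuting tuples were treated in [7], and the optimal growth in $q$ was found in [8]. The weak trace norm estimate conjectured by Nazarov and Peller [9] was proved in [10], [11]. These proofs use the joint spectral measure of commuting operators. For a different, ordered calculus of non commuting pairs, Lipschitz estimates fail when $q>2$ [12], [13]. We know of no analogue of [6] for matrix frequencies, even for $r=2$.

Our contributions are the following.

**(C1)** The Lipschitz constant of a response on $r\times r$ matrices controls the interaction between any two frequencies (Theorem 1).

**(C2)** Lipschitz responses satisfy Schatten and weak trace norm estimates on all models with frequencies of size at most $r$. The constants are polynomial in $r$ and independent of $N$ (Theorems 2 and 3).

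**(C3)** In the operator norm, filters and neural networks are stable with a constant logarithmic in $\delta$ and with no remainder term (Theorems 3 and 5).

**(C4)** The growth in $q$, the logarithm, and the power of $r$ in the operator norm bound are optimal (Theorem 6).

We use the obstacle decomposition that Ouyang, Spector and Stockdale [14] applied to Riesz transforms, and that Chen, Jiang, Li and Li [15] extended to general Markov generators. It handles operators of the form "derivatives applied after an inverse Laplacian." Our operator has the inverse Laplacian between two derivatives, and for non commuting shifts the order cannot be changed. The new step is to double each frequency. On the doubled space, one derivative can be replaced by a copy that commutes with the Laplacian (Lemma 3).

## II. Non Commutative Filters

An algebraic signal model is a triplet $(\mathcal A,\mathcal M,\rho)$ made of an algebra, a vector space, and a homomorphism $\rho:\mathcal A\to\mathrm{End}(\mathcal M)$ [1], [2]. We take $\mathcal M=\mathbb C^N$, and we take $\mathcal A$ to be the polynomials in non commuting variables $t_1,\dots,t_m$. The model is identified with its tuple $S$ of shifts $S_i=\rho(t_i)$, which we assume Hermitian. Other shifts can be replaced by their real and imaginary parts. A filter $p\in\mathcal A$ acts by $x\mapsto p(S)x$.

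**Definition 1.** A Hermitian tuple has *order $r$* if its space is an orthogonal sum of invariant subspaces of dimension at most $r$.

**Example 1.** Consider a multigraph that is periodic under a finite abelian group, with $r$ nodes in each cell. The discrete Fourier transform shows that its shifts have order $r$, however many cells there are. Unitary representations of a finite group with an abelian subgroup of index $r$ also have order $r$. Quaternion convolutions with circular shifts have order $2$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the Schatten norms. Thus $\|\cdot\|_2$ is the Frobenius norm, with inner product $\langle X,Y\rangle=\operatorname{tr}X^*Y$. For tuples, $\|X\|_2^2=\sum_i\|X_i\|_2^2$. If $n_X(t)$ is the number of singular values of $X$ larger than $t$, then $\|X\|_{1,\infty}=\sup_t t\,n_X(t)$. We put $q^*=\max\{q,q/(q-1)\}$. The letters $C,c$ denote positive absolute constants.

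## III. Spectral Representations of Filters

Fix an interval $\mathcal I\subseteq\mathbb R$. Let $\mathcal X_d$ be the set of $m$-tuples of Hermitian $d\times d$ matrices with spectra in $\mathcal I$. All shifts are assumed to have spectra in $\mathcal I$.

**Definition 2.** A *frequency response* of order $r$ is a family of maps $f:\mathcal X_d\to\mathbb C^{d\times d}$, $d\le r$, such that
$$f(UXU^*)=Uf(X)U^*,\qquad f(X\oplus Y)=f(X)\oplus f(Y)$$
for unitary $U$ and all admissible sizes.

Every polynomial is a response. The notion is a finite dimensional form of Hadwin's decomposable functions [19].

A model of order $r$ is an orthogonal sum $S=\bigoplus_k\Lambda_k$ of irreducible tuples, called its frequencies. We set $f(S)=\bigoplus_kf(\Lambda_k)$. By Schur's lemma this does not depend on the decomposition.

**Definition 3.** We denote by $\mathrm{Lip}_d(f)$ the Lipschitz constant of $f$ on $\mathcal X_d$ in the Frobenius norm. We denote by $L(f)$ the least $L$ such that
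$$\|f(X)Z-Zf(Y)\|_2\le L\,\|XZ-ZY\|_2 \tag{1}$$
for all tuples $X,Y$ of sizes at most $r$ and all rectangular matrices $Z$.

**Theorem 1.** *Every response of order $r$ satisfies*
$$\mathrm{Lip}_r(f)\le L(f)\le\sqrt{5r}\,\mathrm{Lip}_r(f).$$
*If $f$ is defined up to size $2r$, then also $L(f)\le\sqrt2\,\mathrm{Lip}_{2r}(f)$.*

*Proof.* See Appendix A. ∎

Hence $L(f)$ is finite exactly when $f$ is Lipschitz on $r\times r$ matrices. We assume this from now on.

## IV. Algebraic Neural Networks

A network with $D$ layers computes
$$x_\ell=\sigma_\ell\big(f_\ell(S^{(\ell)})x_{\ell-1}\big),\qquad x_0=x,\qquad \Phi(x,S)=x_D .$$
As in [1], the map $\sigma_\ell$ combines a pointwise nonlinearity with pooling. It is $C_\ell$-Lipschitz and $\sigma_\ell(0)=0$. We assume that $\|f_\ell(X)\|\le B_\ell$ on $\mathcal X_r$.

## V. Perturbation Models

**Definition 4.** A perturbation $\tilde S_i=S_i+E_i$ has *size* $(\varepsilon,\delta)$, where $\delta\ge1$, if $\|E_i\|\le\varepsilon$ and $\|E_i\|_2\le\delta\varepsilon$ for all $i$. It is *structured* if both $S$ and $\tilde S$ have order $r$.

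One can always take $\delta=\sqrt N$. In a structured perturbation the invariant subspaces of the two models need not be related. In Example 1 one may change all the periodic edge weights and then conjugate by any unitary matrix.

**Remark 1.** Under unstructured perturbations, the values of a polynomial on $\mathcal X_r$ do not determine its stability. Take $p=t_1t_2-t_2t_1$ and $S=(\mathrm{diag}(1,-1),0)$, so that $r=1$. Then $p$ vanishes on scalars, while $p(S_1,S_2+E)=[S_1,E]$. Thus [1, Theorem 3] needs an additional hypothesis, and we do not use it. Theorem 4 below treats unstructured perturbations.

## VI. Stability Theorems

Write $\mathrm{ad}_XZ=[X,Z]$. The Laplacian of a Hermitian tuple $A$ is $\Delta=\sum_i\mathrm{ad}_{A_i}^2$, so that $\langle Z,\Delta Z\rangle=\|[A,Z]\|_2^2$. Negative powers of a positive semidefinite operator are taken to be zero on its kernel.

A Hermitian matrix $X$ is *dominated* by $A$ if $\|[X,Z]\|_2\le\|[A,Z]\|_2$ for all $Z$. We put
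$$\kappa(r,\delta)=\min\big\{r\log(e\delta),\ \sqrt r\,\log^{7/2}(e\delta)\big\}.$$

**Theorem 2.** *Let $A$ have order $r$, let $X$ and $Y$ be dominated by $A$, and let $M=\mathrm{ad}_X\Delta^{-1}\mathrm{ad}_Y$. Then, for every matrix $E$ and $1<q<\infty$,*
$$\|ME\|_{1,\infty}\le Cr^2\|E\|_1,\qquad \|ME\|_q\le Cr^2q^*\|E\|_q .$$
*If $\|E\|\le\varepsilon$ and $\|E\|_2\le\delta\varepsilon$, then $\|ME\|\le C\kappa(r,\delta)\,\varepsilon$.*

*Proof.* See Appendix B. ∎

When $X$ and $Y$ are among the $A_i$, the maps $M$ are the entries of the Hodge projection of $\Delta$. No curvature condition, such as the one used for Riesz transforms in [16], is assumed. We now state the main result.

**Theorem 3.** *Let $f$ be a response of order $r$, and let $\tilde S=S+E$ be a structured perturbation of size $(\varepsilon,\delta)$. Then, for $1<q<\infty$,*
$$\|f(\tilde S)-f(S)\|_q\le Cr^2q^*L(f)\sum_i\|E_i\|_q, \tag{2}$$
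$$\|f(\tilde S)-f(S)\|_{1,\infty}\le Cmr^2L(f)\sum_i\|E_i\|_1, \tag{3}$$
$$\|f(\tilde S)-f(S)\|\le Cm\,\kappa(r,\delta)\,L(f)\,\varepsilon. \tag{4}$$

*Proof.* See Appendix C. ∎

For $r=1$, (2) and (3) are the known matrix estimates of [6]–[8], [10], [11]. For every $r$, the constants are independent of $N$, of the degree of the filter, of the norms of the shifts, and of the gaps between frequencies. The perturbation need not be small.

Multiplicative perturbations, as considered in [1], reduce to Theorem 3 by a change of variables. We state the result for positive semidefinite shifts, such as graph Laplacians.

**Corollary 1.** *Let $\mathcal I=[0,b]$ and $L_0,L_1>0$. Suppose that the partial derivatives of a polynomial $p$ satisfy*
$$\|D_ip(X)\{Z\}\|_2\le L_0\|Z\|_2,\qquad \|D_ip(X)\{X_iZ+ZX_i\}\|_2\le2L_1\|Z\|_2$$
*for all $X\in\mathcal X_r$ and Hermitian $Z$. Let $\tilde S_i=S_i+T_{0,i}+T_{1,i}S_i$ be structured, where $T_j$ has size $(\varepsilon_j,\delta)$ and $L_0\varepsilon_0+L_1\varepsilon_1\le L_1/2$. Then*
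$$\|p(\tilde S)-p(S)\|\le Cm^{3/2}\sqrt r\,\kappa(r,\delta)\,(L_0\varepsilon_0+L_1\varepsilon_1).$$
*The factor $\sqrt r$ can be omitted if the hypotheses on $p$ hold on $\mathcal X_{2r}$.*

*Proof.* See Appendix C. ∎

Many polynomials realize the same operator on a given model. One of them is stable to first order under all perturbations.

**Theorem 4.** *Let $S$ and $f$ have order $r$. There is a polynomial $p$ with $p(S)=f(S)$ such that every perturbation of size $(\varepsilon,\delta)$, structured or not, satisfies*
$$\|p(S+E)-p(S)\|\le Cm\,\kappa(r,\delta)L(f)\,\varepsilon+O(\varepsilon^2)$$
*as $\varepsilon\to0$. The remainder depends on $p$ and $S$.*

*Proof.* See Appendix C. ∎

### A. Stability of Algebraic Neural Networks

**Theorem 5.** *If layer $\ell$ undergoes a structured perturbation of size $(\varepsilon_\ell,\delta)$, then*
$$\|\Phi(x,\tilde S)-\Phi(x,S)\|\le Cm\,\kappa(r,\delta)\Big(\prod_jC_j\Big)\sum_\ell L(f_\ell)\,\varepsilon_\ell\Big(\prod_{j\ne\ell}B_j\Big)\|x\|.$$

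*Proof.* As in [1], [5], perturb one layer at a time. In either model, layer $j$ is $C_jB_j$-Lipschitz and fixes $0$. Apply (4) to the layer being changed and add the resulting bounds. ∎

### B. Optimality

**Theorem 6.** *Let $m=3$ and $\mathcal I=\mathbb R$, and write $\varepsilon=\max_i\|E_i\|$.*

*(a) For every $r$ there is a response $f$, defined in all sizes, with $\mathrm{Lip}_d(f)\le2$ for all $d$ and with the following properties. For every $n\ge2$ there is a nonzero structured perturbation in dimension $N=2rn$ with*
$$\|f(\tilde S)-f(S)\|\ge c\sqrt r\,(\log n)\,\varepsilon .$$
*For every $1<q<\infty$ there is a nonzero structured perturbation with*
$$\|f(\tilde S)-f(S)\|_q\ge c\,r^{1/2-1/q}q^*\sum_i\|E_i\|_q .$$

*(b) For every $r\ge2$ there are a response of order $r$ with $\mathrm{Lip}_r(f)\le2$ and a nonzero structured perturbation in dimension $2r$ with $\|f(\tilde S)-f(S)\|\ge cr\varepsilon$.*

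*Proof.* See Appendix D. ∎

For fixed $r$, the worst operator norm constant therefore has order exactly $\log N$. Up to powers of $\log N$, it is $\sqrt r$ when the Lipschitz constant is measured in size $2r$, and $r$ when it is measured in size $r$.

## VII. Discussion and Conclusions

The principle proposed in [1] holds in a strong form. Lipschitz continuity on matrices of the size of the frequencies gives the same dependence on $N$ and $q$ as in the commutative theory. Non commutativity costs a power of $r$, and in the operator norm we have determined that power.

Two quantitative questions remain open. The first is whether $\kappa(r,\delta)$ can be replaced by $\sqrt r\log(e\delta)$, which would match Theorem 6(a) in both parameters at once. The second is the best power of $r$ in (2) and (3), where we do not claim that $r^2$ is optimal.

## Appendix A. Proof of Theorem 1

Taking direct sums with a fixed scalar tuple shows that $\mathrm{Lip}_d(f)$ is nondecreasing in $d$. The first inequality is (1) with $Z=I$.

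For the last inequality, put $G=X\oplus Y$ and $H=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$. Compare $f(e^{\mathrm isH}Ge^{-\mathrm isH})$ with $f(G)$ and let $s\to0$. This gives
$$\|[f(G),H]\|_2\le \mathrm{Lip}_{2r}(f)\|[G,H]\|_2=\sqrt2\,\mathrm{Lip}_{2r}(f)\|XZ-ZY\|_2 .$$
The matrix $f(X)Z-Zf(Y)$ is a corner of $[f(G),H]$.

It remains to prove $L(f)\le\sqrt{5r}\,\mathrm{Lip}_r(f)$. By padding and the singular value decomposition, we may assume that $X,Y\in\mathcal X_r$ and that $Z$ is diagonal, nonnegative and nonincreasing. Then $Z=\sum_{k=1}^r\tau_kP_k$, where $\tau_k\ge0$ and $P_k$ projects on the first $k$ coordinates.

Let $P=P_k$. Replace $X$ by $PXP+P^\perp XP^\perp\in\mathcal X_r$, and likewise $Y$. Since $f$ respects direct sums,
$$
\begin{aligned}
\|f(X)P-Pf(Y)\|_2&\le \mathrm{Lip}_r(f)\big(\sqrt2\|P^\perp XP\|_2+\|P(X-Y)P\|_2+\sqrt2\|PYP^\perp\|_2\big)\\
&\le\sqrt5\,\mathrm{Lip}_r(f)\,\|XP-PY\|_2 .
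\end{aligned}
$$

Put $G_k=XP_k-P_kY$, $U=(X+Y)/2$ and $V=(X-Y)/2$. The skew Hermitian part of $G_k$ is $[U,P_k]$ and its Hermitian part is $VP_k+P_kV$. If $\pi_k$ is the diagonal of $P_k$, then $\operatorname{Re}\langle G_j,G_k\rangle$ equals
$$\sum_{a,b}|U_{ab}|^2(\pi_j(a)-\pi_j(b))(\pi_k(a)-\pi_k(b))+\sum_{a,b}|V_{ab}|^2(\pi_j(a)+\pi_j(b))(\pi_k(a)+\pi_k(b)).$$
This is nonnegative because $\pi_j$ and $\pi_k$ are nonnegative and nonincreasing. Hence
$$\sum_k\tau_k\|G_k\|_2\le\sqrt r\Big(\sum_k\tau_k^2\|G_k\|_2^2\Big)^{1/2}\le\sqrt r\,\|XZ-ZY\|_2 .$$
The triangle inequality completes the proof. ∎

## Appendix B. Proof of Theorem 2

### 1. The obstacle decomposition

A *Markov generator* is a positive semidefinite operator $\mathsf G$ on the Hilbert space of square matrices such that each $e^{-s\mathsf G}$, $s\ge0$, preserves positivity and the trace.

For Hermitian $X$, the map $e^{-s\,\mathrm{ad}_X^2}$ is a Gaussian average of conjugations by $e^{\mathrm itX}$. By the Lie product formula, the Laplacian of any Hermitian tuple is a Markov generator. By subordination, so is its square root.

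The next lemma is a matrix version of the decomposition in [14], [15].

**Lemma 1.** *Let $\mathsf G$ be a Markov generator, $\xi\ge0$ a matrix, and $n>0$ a real number. There is a matrix $u\ge0$ with*
$$\operatorname{rank}u\le n,\qquad\|\mathsf Gu\|_1\le2\operatorname{tr}\xi,\qquad\|\mathsf G(\mathsf G^{-1}\xi-u)\|_2\le\frac{2\operatorname{tr}\xi}{\sqrt n}.$$

*Proof.* We may assume $\operatorname{tr}\xi=1$. For $\eta>0$, let $u$ minimize
$$\tfrac12\langle u,(\mathsf G+\eta)u\rangle-\langle\xi-I/n,u\rangle$$
over positive semidefinite matrices. Put $\mu=\xi-(\mathsf G+\eta)u$. The optimality conditions are $I/n-\mu\ge0$ and $(I/n-\mu)u=0$.

Let $Q$ project on the range of $u$, and let $P=I-Q$. Then $\mu=Q/n+P\mu P$, and
$$P\mu P=P\xi P+\lim_{s\downarrow0}s^{-1}P(e^{-s\mathsf G}u)P\ge0 .$$
Thus $Q/n\le\mu\le I/n$. Since $\operatorname{tr}\mathsf Gu=0$, we have $\operatorname{tr}(\mu+\eta u)=1$. It follows that $\operatorname{rank}u\le n$, that $\|\mu\|_2^2\le1/n$, and that $\|\mathsf Gu\|_1\le2$.

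Let $\Pi$ be the orthogonal projection on the range of $\mathsf G$. Then $\mathsf G(\mathsf G^{-1}\xi-u)=\Pi\mu+\eta\Pi u$. The matrix $\Pi u=\mathsf G^{-1}\mathsf Gu$ is bounded independently of $\eta$, so a small $\eta$ gives the last estimate. ∎

**Lemma 2.** *Let $\mathsf H$ be a linear map on matrices with $\|\mathsf H\|_{2\to2}\le C$, and let $k\ge1$. Suppose that for all $\xi\ge0$ of trace one and all $n>0$,*
$$\mathsf H\xi=Z_0+Z_1+Z_2,\qquad\operatorname{rank}Z_0\le4n,\quad\|Z_1\|_1\le k,\quad\|Z_2\|_2\le k/\sqrt n. \tag{5}$$
*Then $\|\mathsf HE\|_{1,\infty}\le Ck\|E\|_1$ for all $E$, and $\|\mathsf H\|_{q\to q}\le Ck/(q-1)$ for $1<q\le2$.*

*Proof.* We use the inequality $n_{X+Y}(s+t)\le n_X(s)+n_Y(t)$. Taking $n=k/t$ in (5) gives
$$n_{\mathsf H\xi}(2t)\le4n+\frac kt+\frac{k^2}{nt^2}=\frac{6k}t. \tag{6}$$
Splitting $E$ into four positive matrices gives the weak estimate.

For the second claim we repeat Marcinkiewicz's argument. Split $E=E^t+E_t$ into the parts with singular values above $t$ and at most $t$. Then
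$$n_{\mathsf HE}(2t)\le Ck\|E^t\|_1/t+C\|E_t\|_2^2/t^2 .$$
Integration against $t^{q-1}dt$ gives
$$\|\mathsf HE\|_q^q\le C\Big(\frac k{q-1}+\frac1{2-q}\Big)\|E\|_q^q .$$
This settles $q\le3/2$. Complex interpolation covers $3/2\le q\le2$. ∎

### 2. Doubling the frequencies

Let $A$ act on $\bigoplus_kV_k$, with each $V_k$ invariant and $\dim V_k\le r$. A dominated matrix commutes with the projections on the $V_k$, so it is block diagonal.

Choose nonzero subspaces $W_k\subseteq V_k$ of dimension at most $\nu$, and form the Hilbert space
$$\hat{\mathcal M}=\bigoplus_k\mathrm{End}(V_k)\otimes W_k ,$$
with the Frobenius inner product on $\mathrm{End}(V_k)$. For a Hermitian block diagonal $X=\bigoplus_kX_{(k)}$, and for $b\in\mathrm{End}(V_k)$ and $v\in W_k$, define
$$X'(b\otimes v)=X_{(k)}b\otimes v,\qquad X''(b\otimes v)=bX_{(k)}\otimes v,$$
$$Jv=I_{V_k}\otimes v,\qquad K(b\otimes v)=bv .$$
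The operators $X'$ and $X''$ are Hermitian, and
$$X'Y''=Y''X',\qquad X'J=X''J,\qquad KX'=XK,\qquad KJv=v. \tag{7}$$
Moreover, $J^*J=(\dim V_k)I$ on $W_k$, and $KK^*=(\dim W_k)I$ on $V_k$.

Let $\Delta'$ and $\Delta''$ be the Laplacians of $A'$ and $A''$. They commute, and $\mathsf G=(\Delta'+\Delta'')/2$ is a Markov generator.

**Lemma 3.** *Let $X,Y$ be dominated by $A$. Let $\xi\ge0$ have range in $\bigoplus_kW_k$, and put $\hat\xi=J\xi J^*$. For every function $g$ on $[0,\infty)$,*
$$g(\Delta')\hat\xi=g(\Delta'')\hat\xi=g(\mathsf G)\hat\xi,\qquad K\big(g(\mathsf G)\hat\xi\big)K^*=g(\Delta)\xi, \tag{8}$$
$$g(\Delta)[Y,\xi]=K\big[Y'',g(\mathsf G)\hat\xi\big]K^*. \tag{9}$$
*Furthermore, $X'$ is dominated by $A'$, $Y''$ is dominated by $A''$, and for all $Z$*
$$\|[X',[Y'',Z]]\|_2\le\|\mathsf GZ\|_2. \tag{10}$$

*Proof.* By (7), $\mathrm{ad}_{H'}\hat\xi=\mathrm{ad}_{H''}\hat\xi$ for every Hermitian block diagonal $H$. Since $\mathrm{ad}_{H'}$ and $\mathrm{ad}_{H''}$ commute, their squares also agree on $\hat\xi$. Thus $\hat\xi\in\ker(\Delta'-\Delta'')$. This subspace is invariant under both Laplacians, which proves the first part of (8).

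Again by (7), the map $Z\mapsto KZK^*$ sends $\hat\xi$ to $\xi$ and intertwines $\mathrm{ad}_{H'}$ with $\mathrm{ad}_H$. It therefore intertwines $g(\Delta')$ with $g(\Delta)$. This proves the rest of (8).

Since $\mathrm{ad}_{Y''}$ commutes with $\Delta'$,
$$[Y'',g(\mathsf G)\hat\xi]=[Y'',g(\Delta')\hat\xi]=g(\Delta')[Y'',\hat\xi]=g(\Delta')[Y',\hat\xi].$$
Applying $K(\cdot)K^*$ gives (9).

Domination can be checked separately on each block of $Z$, so it is a condition on pairs of diagonal blocks. The tuple $(A',X')$ is a direct sum of copies of the blocks of $(A,X)$. The tuple $(A'',Y'')$ is a direct sum of copies of the complex conjugates of the blocks of $(A,Y)$. Both therefore inherit domination. Finally,
$$\|\mathrm{ad}_{X'}\mathrm{ad}_{Y''}Z\|_2\le\|\mathrm{ad}_{Y''}\Delta'^{1/2}Z\|_2\le\|\Delta''^{1/2}\Delta'^{1/2}Z\|_2\le\|\mathsf GZ\|_2 ,$$
where the last step is the inequality $\sqrt{ab}\le(a+b)/2$ for commuting positive operators. ∎

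### 3. The Schatten, weak and logarithmic bounds

The maps $\mathrm{ad}_X\Delta^{-1/2}$ and $\Delta^{-1/2}\mathrm{ad}_Y$ are contractions for $\|\cdot\|_2$, and hence so is $M$. The adjoint $M^*=\mathrm{ad}_Y\Delta^{-1}\mathrm{ad}_X$ has the same form as $M$.

Let $\xi$ be as in Lemma 3, with trace one, so that $\operatorname{tr}\hat\xi\le r$. By (9) and (7),
$$M\xi=K\big[X',[Y'',\mathsf G^{-1}\hat\xi]\big]K^* .$$
Apply Lemma 1 to $\mathsf G$ and $\hat\xi$, and put $Z_0=K[X',[Y'',u]]K^*$. A commutator at most doubles the rank. By (10) and $\|K\|^2\le\nu$,
$$\operatorname{rank}Z_0\le4n,\qquad\|M\xi-Z_0\|_2\le\frac{2\nu r}{\sqrt n}. \tag{11}$$
Take $W_k=V_k$ and $\nu=r$. Lemma 2 gives the weak bound and the bound for $q\le2$. The same result for $M^*$ gives the bound for $q\ge2$ by duality.

For the operator norm, we may assume that $E$ is Hermitian, at the cost of a factor $2$. Then $ME$ is Hermitian, so
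$$\|ME\|=|\langle\xi,ME\rangle|$$
for some $\xi=hh^*$ with $\|h\|=1$. From now on, let $W_k$ be a line containing the component of $h$ in $V_k$. Then $\nu=1$ and $KK^*=I$.

By (11) for $M^*$ and the count (6), the singular values of $M^*\xi$ satisfy $s_j(M^*\xi)\le24r/j$. Also $s_j(E)\le\varepsilon\min\{1,\delta/\sqrt j\}$. Von Neumann's trace inequality gives
$$\|ME\|\le24r\varepsilon\sum_{j\ge1}\frac{\min\{1,\delta/\sqrt j\}}j\le Cr\log(e\delta)\,\varepsilon .$$

### 4. Three estimates for the Laplacian

The bound with $\sqrt r$ needs three estimates that do not involve the order of $A$. Let $q\ge3$ and $\alpha=q/(q-1)$. Put
$$\psi(x)=\frac{\sqrt x}{1+x},\qquad R_t=(1+t\Delta)^{-1}=\int_0^\infty t^{-1}e^{-s/t}e^{-s\Delta}\,ds .$$

**Lemma 4.** *For all matrices $E,y$ and all $\xi\ge0$ of trace one:*

*(i) $\|\Delta^{-1/2}[Y,E]\|_q\le Cq\|E\|_q$.*

*(ii) $\big\|\int_0^\infty|\psi(t\Delta)y|^2\,dt/t\big\|_{q/2}\le Cq^2\|y\|_q^2$.*

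*(iii) There is a matrix $\Sigma$ with $R_t\xi\le\Sigma$ for all $t>0$ and $\|\Sigma\|_\alpha\le Cq^2$.*

*Proof.* Apply Lemma 1 to the generator $\Delta^{1/2}$ and to $\xi$, obtaining $u$.

(i) The matrix $\mathrm{ad}_Y\Delta^{-1/2}\xi$ is within Frobenius distance $2/\sqrt n$ of $[Y,u]$, which has rank at most $2n$. Apply Lemma 2 and duality.

(ii) Fix $\tau\in[1,2]$ and signs $\epsilon_j$. Put $t_j=2^j\tau$ and
$$\mathsf H=\sum_{j\in\mathbb Z}\epsilon_j\psi(t_j\Delta).$$
This map is self adjoint, vanishes on $\ker\Delta$, and has $\|\mathsf H\|_{2\to2}\le C$. Hence $\mathsf H\xi$ is within Frobenius distance $C/\sqrt n$ of
$$Z=\mathsf H\Delta^{1/2}u=\sum_j\epsilon_jt_j^{-1/2}(u-R_{t_j}u).$$

Let $P$ project on $\ker u$. Then $Z-PZP$ has rank at most $2n$. The integral formula for $R_t$ shows that $0\le R_{t_j}u\le2R_tu$ for $t_j\le t\le2t_j$. Also $\int_0^\infty(1-R_t)t^{-3/2}dt=\pi\Delta^{1/2}$. Therefore
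$$\|PZP\|_1\le C\int_0^\infty\operatorname{tr}(PR_tu)\,\frac{dt}{t^{3/2}}=-C\pi\operatorname{tr}(P\Delta^{1/2}u)\le2\pi C .$$

Lemma 2 and duality give $\|\mathsf Hy\|_q\le Cq\|y\|_q$. Averaging $|\mathsf Hy|^2$ over independent signs gives
$$\Big\|\sum_j|\psi(t_j\Delta)y|^2\Big\|_{q/2}\le Cq^2\|y\|_q^2 .$$
Now integrate over $\tau\in[1,2]$ against $d\tau/\tau$.

(iii) We use the maximal ergodic theorem of Junge and Xu [18, Theorem 0.1(i)]. For a positive, unital, trace preserving map $\mathsf T$ and $\xi\ge0$, it gives a matrix $\Sigma$ that dominates all the averages $(n+1)^{-1}\sum_{j=0}^n\mathsf T^j\xi$ and satisfies
$$\|\Sigma\|_\alpha\le C\alpha^2(\alpha-1)^{-2}\|\xi\|_\alpha .$$
Take $\mathsf T=e^{-\eta\Delta}$ and let $\eta\to0$ along a subsequence on which $\Sigma$ converges. The limit dominates every average $s^{-1}\int_0^se^{-s'\Delta}\xi\,ds'$. Each $R_t\xi$ is a mixture of these averages. ∎

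### 5. The bound with $\sqrt r$

We return to $\xi=hh^*$ and to Hermitian $E$. We use Stein's argument for Littlewood–Paley functions [17], with one factor estimated on the doubled space and the other on the original space. Put
$$\xi_s=e^{-s\Delta}\xi,\qquad\hat\xi_s=e^{-s\Delta''}\hat\xi,\qquad\gamma(s)=\|[X'',\hat\xi_s^{\alpha/2}]\|_2 .$$

For $a,b\ge0$ we have
$$(a-b)(a^{\alpha-1}-b^{\alpha-1})\ge(\alpha-1)(a^{\alpha/2}-b^{\alpha/2})^2, \tag{12}$$
$$|a-b|\le|a^{\alpha/2}-b^{\alpha/2}|\,(a^{1-\alpha/2}+b^{1-\alpha/2}). \tag{13}$$
The first follows from the Cauchy–Schwarz inequality applied to $\int_b^ax^{\alpha/2-1}dx$. The second follows by expanding the product.

Using (12) in an eigenbasis of $\hat\xi_s$, and then the domination of $X''$, we obtain
$$-\frac d{ds}\operatorname{tr}\hat\xi_s^\alpha=\alpha\sum_i\big\langle[A_i'',\hat\xi_s],[A_i'',\hat\xi_s^{\alpha-1}]\big\rangle\ge(\alpha-1)\gamma(s)^2 .$$
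Since $\operatorname{tr}\hat\xi^\alpha\le r^\alpha$, it follows that
$$\int_0^\infty\gamma(s)^2ds\le q\,r^\alpha. \tag{14}$$

Let $z$ be skew Hermitian. By (9),
$$\langle e^{-s\Delta}[X,\xi],z\rangle=\langle[X'',\hat\xi_s],K^*zK\rangle .$$
Apply (13) in the same eigenbasis, then the Cauchy–Schwarz inequality, and use $KK^*=I$. This gives
$$|\langle e^{-s\Delta}[X,\xi],z\rangle|\le2\gamma(s)\big(\operatorname{tr}K\hat\xi_s^{2-\alpha}K^*|z|^2\big)^{1/2}\le2\gamma(s)\big(\operatorname{tr}\xi_s^{2-\alpha}|z|^2\big)^{1/2}. \tag{15}$$
The last step is Jensen's inequality for the operator concave function $x^{2-\alpha}$, together with $K\hat\xi_sK^*=\xi_s$ from (8).

Now put $y=\Delta^{-1/2}[Y,E]$ and $z_t=\psi(t\Delta)y$. These matrices are skew Hermitian. Let $k_t(s)=t^{-2}se^{-s/t}$, which has integral one in $s$ and also in $t$. By the spectral theorem,
$$\Delta^{-1/2}y=2\int_0^\infty R_t^2z_t\,\frac{dt}{\sqrt t},\qquad R_t^2=\int_0^\infty k_t(s)e^{-s\Delta}ds .$$
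Therefore
$$\langle\xi,ME\rangle=2\iint k_t(s)\,\langle e^{-s\Delta}[X,\xi],z_t\rangle\,\frac{dt}{\sqrt t}\,ds .$$
By (15), the Cauchy–Schwarz inequality and (14),
$$\|ME\|^2\le16\,q\,r^\alpha\iint k_t(s)\operatorname{tr}\big(\xi_s^{2-\alpha}|z_t|^2\big)\,ds\,\frac{dt}t .$$

Since $k_t(s)\le t^{-1}e^{-s/(2t)}$, we have $R_t^2\xi\le2R_{2t}\xi\le2\Sigma$. Operator concavity and monotonicity then give
$$\int_0^\infty k_t(s)\xi_s^{2-\alpha}ds\le(2\Sigma)^{2-\alpha}.$$
As $(2-\alpha)/\alpha+2/q=1$, Hölder's inequality and Lemma 4 yield
$$\|ME\|^2\le16\,q\,r^\alpha\|2\Sigma\|_\alpha^{2-\alpha}\Big\|\int_0^\infty|z_t|^2\frac{dt}t\Big\|_{q/2}\le Cq^7r^\alpha\|E\|_q^2. \tag{16}$$

If $\delta\le\sqrt r$, then $\|ME\|\le\|E\|_2\le\sqrt r\,\varepsilon$. Otherwise take $q=3+\log\delta$. Then
$$\|E\|_q\le\delta^{2/q}\varepsilon\le e^2\varepsilon,\qquad r^{\alpha/2}\le\sqrt r\,\delta^{1/(q-1)}\le e\sqrt r .$$
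Hence (16) gives $\|ME\|\le C\sqrt r\log^{7/2}(e\delta)\,\varepsilon$. This completes the proof of Theorem 2. ∎

## Appendix C. Proofs of the Stability Bounds

### Proof of Theorem 3

Let $A=\tilde S\oplus S$, which has order $r$, and let $F=f(\tilde S)\oplus f(S)$. Summing the squares of (1) over pairs of frequencies gives
$$\|[F,Z]\|_2\le L(f)\|[A,Z]\|_2\quad\text{for all }Z .$$
Replacing $Z$ by $Z^*$ gives the same bound for $F^*$. Thus the real and imaginary parts of $F$ are $L(f)$ times dominated matrices.

In particular, $\mathrm{ad}_F$ vanishes on $\ker\Delta$. Hence
$$[F,Z]=\mathrm{ad}_F\Delta^{-1}\Delta Z=\sum_i\mathrm{ad}_F\Delta^{-1}\mathrm{ad}_{A_i}\big([A_i,Z]\big). \tag{17}$$
Take $Z=\begin{pmatrix}0&I\\0&0\end{pmatrix}$. The only nonzero block of $[A_i,Z]$ is $E_i$, and that of $[F,Z]$ is $f(\tilde S)-f(S)$. Apply Theorem 2 to the $2m$ terms obtained from the real and imaginary parts of $F$. The factor $m$ in (3) comes from adding $2m$ terms in the weak norm. ∎

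### Proof of Corollary 1

Put $\beta=L_1/L_0$, and define $f(U)=p(X)$ with $X_i=e^{U_i}-\beta I$. This is a response on the interval $[\log\beta,\log(b+\beta)]$.

In an eigenbasis of $U_i$, the derivative of the exponential multiplies the entries of $Z$ by $(e^u-e^v)/(u-v)$. This factor is at most $(e^u+e^v)/2$. The derivative therefore equals
$$\beta\tilde Z+\tfrac12(X_i\tilde Z+\tilde ZX_i)$$
for a Hermitian $\tilde Z$ with $\|\tilde Z\|_2\le\|Z\|_2$. So each partial derivative of $f$ has norm at most $2L_1$. The domain is convex, and hence $\mathrm{Lip}_r(f)\le2\sqrt mL_1$. The same argument applies in size $2r$.

The Hermitian matrix $W_i=(S_i+\beta)^{-1/2}E_i(S_i+\beta)^{-1/2}$ is similar to
$$T_{0,i}(S_i+\beta)^{-1}+T_{1,i}S_i(S_i+\beta)^{-1}.$$
Thus $W$ has size $(\varepsilon,\delta)$ with $\varepsilon=\varepsilon_0/\beta+\varepsilon_1\le1/2$.

For positive definite $P,Q$, every unitarily invariant norm of $\log P-\log Q$ is at most that of $\log(Q^{-1/2}PQ^{-1/2})$ [23]. Since $|\log(1+w)|\le2|w|$ for $|w|\le1/2$, the perturbation $\log(\tilde S_i+\beta)-\log(S_i+\beta)$ has size $(2\varepsilon,\delta)$. It is structured, so Theorem 1 and (4) apply. ∎

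### Proof of Theorem 4

Let $\mathcal B$ be the unital algebra generated by $S$, let $\Delta$ be the Laplacian of $S$, and let $F=f(S)$. By (1) and the double commutant theorem, $F\in\mathcal B$. Choose a linear map $\iota$ from $\mathcal B$ to polynomials with $\iota(a)(S)=a$. Write $D_a\{E\}$ for the derivative of $\iota(a)$ at $S$.

Since $\Delta^{-1}$ is a polynomial in $\Delta$, there are $a_j,b_j\in\mathcal B$ and indices $i_j$ such that
$$\sum_i\mathrm{ad}_F\Delta^{-1}\mathrm{ad}_{S_i}E_i-D_F\{E\}=\sum_ja_jE_{i_j}b_j .$$
By (17) and the Leibniz rule, the left side vanishes when $E=[S,Z]$, for every $Z$. This means that
$$\sum_ja_jS_{i_j}\otimes b_j=\sum_ja_j\otimes S_{i_j}b_j. \tag{18}$$

We now use a standard construction from the calculus of non commutative differentials; see [24]. Define
$$p=\iota(F)+\sum_j\big(\iota(a_j)\,t_{i_j}-\iota(a_jS_{i_j})\big)\,\iota(b_j).$$
Each bracket vanishes at $S$, so $p(S)=F$. The derivative of the sum at $S$ is
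$$\sum_ja_jE_{i_j}b_j+\sum_j\big(D_{a_j}\{E\}S_{i_j}b_j-D_{a_jS_{i_j}}\{E\}b_j\big).$$
The second sum is zero, as one sees by applying $a\otimes b\mapsto D_a\{E\}b$ to (18). Hence
$$Dp(S)\{E\}=\sum_i\mathrm{ad}_F\Delta^{-1}\mathrm{ad}_{S_i}E_i .$$
Theorem 2 and Taylor's formula finish the proof. ∎

## Appendix D. Proof of Theorem 6

We use the fact that a scalar Lipschitz function of one Hermitian matrix is Lipschitz in the Frobenius norm, with the same constant. Let $\chi_a(x)=(1-2|x-a|)_+$ and $D_r=\mathrm{diag}(1,\dots,r)$. Let $R$ be large in terms of $r$.

*(a)* Let $\theta$ be the truncation of $\mathbb R$ to $[-1,1]$. For Hermitian triples of any size, put
$$v_a=e^{-\mathrm iaX_2/R}\chi_a(X_1/R),\qquad f(X)=\Big|\,r^{-1/2}\sum_{a=1}^rv_a\,\theta(X_3)\,v_a^*\Big| .$$
We have $\sum_av_a^*v_a\le I$ and $\sum_av_av_a^*\le rI$. So the map $Z\mapsto\sum_av_aZv_a^*$ has norm at most $1$ for $\|\cdot\|_1$ and at most $r$ for $\|\cdot\|$. By interpolation it has norm at most $\sqrt r$ for $\|\cdot\|_2$. Therefore $\mathrm{Lip}_d(f)\le1+O_r(1/R)\le2$, uniformly in $d$.

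Choose a Hermitian $H$ such that $e^{\mathrm iH}$ is the cyclic shift $e_a\mapsto e_{a+1}$ of $\mathbb C^r$. For a Hermitian contraction $B$, the model
$$S=(RD_r\otimes I,\ RH\otimes I,\ I\otimes B)$$
has order $r$. On this model $v_a=e_re_a^*\otimes I$, so
$$f(S)=\sqrt r\,e_re_r^*\otimes|B| .$$
Replacing $B$ by another Hermitian contraction $\tilde B$ gives a structured perturbation. For $1<q\le\infty$,
$$\frac{\|f(\tilde S)-f(S)\|_q}{\sum_i\|E_i\|_q}=r^{1/2-1/q}\,\frac{\||\tilde B|-|B|\|_q}{\|\tilde B-B\|_q}.$$

The last ratio is classical [20]. Take $B=\mathrm{diag}(x_1,\dots,x_n,-x_1,\dots,-x_n)$ with $0<x_j\le1$, and let $\tilde B$ be a small rotation of $B$ that mixes its two halves. The ratio can be made to approach the norm of the Schur multiplier $(x_j-x_k)/(x_j+x_k)$. For rapidly decreasing $x_j$, this multiplier tends to $\operatorname{sgn}(k-j)$. The norm of the latter is at least $c\log n$ for $q=\infty$ [22], and at least $cq^*$ for finite $q$ and large $n$ [21].

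*(b)* Let $G$ be the adjacency matrix of the path on $r$ nodes, and put
$$X^\pm=(RD_r,\ G,\ \pm e_re_r^*).$$
For $X\in\mathcal X_r$, let $d(X)$ be its Frobenius distance to the unitary orbit of $X^+$. Define
$$f(X)=(1-d(X))_+\,\chi_1(X_1/R)$$
in size $r$, and $f=0$ in smaller sizes.

For large $R$, every reducible tuple has $d\ge1$. Otherwise there would be nontrivial projections $Q$ with $\|[X^+,Q]\|_2\le1$ along a sequence $R\to\infty$. A limit point would be a nontrivial diagonal projection with $\|[G,Q]\|_2\le1$. This is impossible, since such a projection has $\|[G,Q]\|_2\ge\sqrt2$. Hence $f$ respects direct sums.

Similarly, $d(X^-)\ge1$ for large $R$. Otherwise a limit of unitaries would be a diagonal unitary $U$ with $\|e_re_r^*U+Ue_re_r^*\|_2\le1$, whereas this norm is $2$.

Where $d(X)<1$ we have $\|\chi_1(X_1/R)\|_2\le1+2/R$. Therefore $\mathrm{Lip}_r(f)\le1+4/R\le2$.

Let $S=X^+\oplus X^-$ act on $\mathbb C^r\otimes\mathbb C^2$. Let $U$ rotate the plane $e_j\otimes\mathbb C^2$ by the angle $\frac\pi2\cdot\frac{r-j}{r-1}$, and put $\tilde S=USU^*$. Then $E_1=E_3=0$ and $\|E_2\|\le\pi/(r-1)$. On the other hand,
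$$f(S)=e_1e_1^*\otimes\mathrm{diag}(1,0),\qquad f(\tilde S)=e_1e_1^*\otimes\mathrm{diag}(0,1).$$
Thus $\|f(\tilde S)-f(S)\|=1\ge(r-1)\varepsilon/\pi$. ∎
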